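# A Tight Convergence Rate for SGD with Error Reset under a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed SGD saves communication by compressing its messages and by synchronizing rarely. The CSER algorithm of Xie et al. does both, and is known to reduce the gradient norm at the rate $(nT)^{-1/4}$ with $n$ workers and $T$ iterations. We prove that, if the Hessian is Lipschitz and the noise has a bounded fourth moment, an average of consecutive CSER iterates converges at the rate $(nT)^{-2/7}$. The updates are unchanged, the compressors are arbitrary, and the gradients may be unbounded. The leading term contains no logarithm and no compression parameter. We also sharpen the compression error, and we match every term of the bound with a lower bound for CSER. With gradient clipping, the same rate holds under the original second-moment assumption.

## 1 Introduction

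When a model is trained on many machines, exchanging gradients can take longer than computing them. Communication-efficient SGD with Error Reset (CSER) [1] lowers this cost with two compressors. One acts on the gradients in every iteration. The other acts on the accumulated residuals once every $H$ iterations. The main theorem of [1] shows that $O(1/(n\varepsilon^4))$ iterations suffice to reach gradient norm $\varepsilon$.

For objectives that are only smooth, the exponent $4$ cannot be improved [2]. If the Hessian is Lipschitz, a single machine can reach the exponent $7/2$ [3, 4]. To our knowledge, the best such result with biased compressors is that of Sadiev et al. [5]. Its leading term carries logarithmic factors, grows with the compression ratio, and shows no linear speedup in $n$.

In this paper, we show that CSER reaches the exponent $7/2$ without these three losses. Only its output changes: we return the mean of the models over a window chosen before training.

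Our contributions are the following:

- We prove that CSER has leading iteration complexity $O(1/(n\varepsilon^{7/2}))$ for arbitrary compressors, without bounded gradients.
- We show that the compression error is governed by the differences between the workers' Hessians and by the Lipschitz constant of the Hessian. These replace the smoothness constant that appears in [1].
- We prove a matching lower bound for each term. It applies to every way of averaging the iterates.

## 2 Related work

CSER refines QSparse-local-SGD [6], and both were analyzed under bounded gradients. Analyses of error feedback and local SGD without this assumption appear in [7, 8]. EF21-SGDM [9] and EControl [10] also dispense with bounded heterogeneity, and NEOLITHIC [11] is optimal for smooth objectives up to logarithms. All these bounds have the leading term $1/(n\varepsilon^4)$.

Under a Lipschitz Hessian, Fang et al. [3] prove an $\tilde O(\varepsilon^{-7/2})$ bound for single-machine SGD with an averaged output. They assume almost surely bounded noise and smooth sample losses, and they also obtain second-order stationarity. Their stopping rule tests in every iteration whether the iterate has left a ball. In CSER, no worker knows the mean model, so this test is not available. Cutkosky and Mehta [4] obtain $O(\varepsilon^{-7/2})$ with normalization and extrapolated momentum. Arjevani et al. [12] show that the exponent is optimal for zero-respecting methods with bounded-variance gradients.

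The closest result is for normalized EF21-IGT [5, Theorem 2], which combines [4] with a $\delta$-approximate compressor. Showing only $n$, $\delta$, $T$ and the noise level $\sigma$, its bound on the expected gradient norm is
$$\tilde O\left(\frac{\delta^{-2}+\sigma(n^{-1/2}+\delta^{-2})}{T^{2/7}}\right).$$
That method needs no tuning, no heterogeneity bound and only bounded variance, so its assumptions are weaker than ours in these respects. The $\varepsilon^{-3}$ bounds in [5, 9] use stronger oracles: stochastic Hessians, or two gradients of the same smooth sample.

For local SGD, it is known that a Lipschitz Hessian and similar local Hessians reduce the error caused by the drift of the local models [13, 14, 15]. We use the same cancellation of first-order terms. In those works it improves the lower-order terms only.

## 3 Methodology

We minimize $F(x)=\frac1n\sum_{i\in[n]}F_i(x)$ over $\mathbb R^d$, where worker $i$ can sample stochastic gradients of $F_i$.

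**Definition 1** ([1, 7]). A map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is a *$\delta$-approximate compressor* if $\|v-\mathcal C(v)\|^2\le(1-\delta)\|v\|^2$ for all $v$.

A *randomized* compressor satisfies this inequality in expectation. Its randomness is fresh at each use and may be shared by the workers. The blockwise sparsifier GRBS of [1] is an example. Compressors are deterministic unless we say otherwise.

### 3.1 Error reset with window averaging

Algorithm 1 writes CSER in terms of $\hat x_t=x_{i,t}-e_{i,t}$, which is common to all workers [1, Lemma 1]. Only Line 7 is added.

> **Algorithm 1: CSER with window averaging**
>
> 1. **Input:** compressors $\mathcal C_1,\mathcal C_2$ with factors $\delta_1\in(0,1]$ and $\delta_2\in[0,1]$, interval $H$, step size $\eta$, window length $K$.
> 2. Set $\hat x_0=x_0$ and $e_{i,0}=0$. Draw $S$ uniformly from $\{0,\dots,T-K\}$.
> 3. For $t=0,\dots,T-1$, run Lines 4–6 on all workers.
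> 4. Sample a stochastic gradient $g_{i,t}$ of $F_i$ at $x_{i,t}=\hat x_t+e_{i,t}$.
> 5. Set $e_i'=e_{i,t}-\eta(g_{i,t}-\mathcal C_2(g_{i,t}))$ and $\hat x'=\hat x_t-\frac\eta n\sum_j\mathcal C_2(g_{j,t})$.
> 6. If $H$ divides $t+1$, set $e_{i,t+1}=e_i'-\mathcal C_1(e_i')$ and $\hat x_{t+1}=\hat x'+\frac1n\sum_j\mathcal C_1(e_j')$. Otherwise set $e_{i,t+1}=e_i'$ and $\hat x_{t+1}=\hat x'$.
> 7. **Output** $x_{\rm out}=\frac1K\sum_{t=S}^{S+K-1}\bar x_t$, where $\bar x_t=\frac1n\sum_ix_{i,t}$.

Each worker keeps a running sum of its own models during the window. One full synchronization at the end then produces $x_{\rm out}$. The same synchronization is needed to produce the point $\bar x_t$ analyzed in [1].

Table 1 compares the resulting guarantee with earlier ones.

**Table 1: Leading terms of the iteration complexity.**

| | Uses Lipschitz Hessian | Order in $\varepsilon$ | Linear speedup | Free of compression parameters |
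|---|---|---|---|---|
| CSER [1] | | $\varepsilon^{-4}$ | ✓ | ✓ |
| EF21-SGDM [9], EControl [10] | | $\varepsilon^{-4}$ | ✓ | ✓ |
| EF21-IGT [5] | ✓ | $\varepsilon^{-7/2}$ times logarithms | | |
| **CSER (this paper)** | ✓ | $\varepsilon^{-7/2}$ | ✓ | ✓ |

### 3.2 Clipped variant

If only a second-moment bound $V_2$ is available, we clip. For a target accuracy $\varepsilon$, *clipped CSER* replaces $g_{i,t}$ in Line 5 by $g_{i,t}\min\{1,V_2/(\varepsilon\|g_{i,t}\|)\}$.

## 4 Convergence analysis

We write $\mathbb E_t$ for the expectation given everything that precedes the samples of iteration $t$. The letters $c$ and $C$ denote positive numerical constants, and $C$ may change from line to line.

### 4.1 Assumptions

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz, the Hessian $\nabla^2F$ is $M$-Lipschitz with $M>0$, and $F(x_0)-\inf F\le\Delta$.

**Assumption 2.** Given the past, the noises $\xi_{i,t}=g_{i,t}-\nabla F_i(x_{i,t})$, $i\in[n]$, are independent and have mean zero.

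**Assumption 3.** We have $\mathbb E_t\|\xi_{i,t}\|^4\le\sigma^4$, and $\frac1n\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.

Let $\tau\in[0,2L]$ be a common Lipschitz constant of the maps $\nabla F_i-\nabla F$. This is no further assumption, since $\tau=2L$ is always valid.

### 4.2 Main results

All proofs are in the Appendix. Put
$$P=\frac H{\delta_1},\qquad \kappa=\sqrt{1-\delta_2},\qquad R=\kappa P(\sigma+\zeta),\qquad \varepsilon_0=\min\left\{\frac{L^2}M,\frac{M\Delta}{4L}\right\},$$
and
$$\mathcal E(\eta,T)=\max\left\{\sqrt{\frac\Delta{\eta T}},\ \left(\frac{\eta\sqrt M\sigma^2}n\right)^{2/3},\ \eta\tau R,\ \eta^2MR^2\right\}.$$
For a target accuracy $\varepsilon$, the window length is always $K=\lceil1/(\eta\sqrt{M\varepsilon})\rceil$.

**Theorem 1.** *Let Assumptions 1–3 hold and $\eta LP\le1/1536$. If $\mathcal E(\eta,T)\le\varepsilon\le\varepsilon_0$, then $K\le T/2$ and Algorithm 1 satisfies*
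$$\mathbb E\|\nabla F(x_{\rm out})\|\le C\varepsilon.$$

Tuning the step size gives the rate $(nT)^{-2/7}$, and hence a linear speedup.

**Corollary 1.** *Let Assumptions 1–3 hold and $0<\varepsilon\le\varepsilon_0$. Take*
$$\eta=\min\left\{\frac1{1536LP},\frac{n\varepsilon^{3/2}}{\sqrt M\sigma^2},\frac\varepsilon{\tau R},\frac{\sqrt\varepsilon}{\sqrt MR}\right\}.$$
*Then $\mathbb E\|\nabla F(x_{\rm out})\|\le C\varepsilon$ after*
$$T=\left\lceil\frac\Delta{\eta\varepsilon^2}\right\rceil=O\left(\frac{\sqrt M\Delta\sigma^2}{n\varepsilon^{7/2}}+\frac{\tau\Delta R}{\varepsilon^3}+\frac{\sqrt M\Delta R}{\varepsilon^{5/2}}+\frac{L\Delta P}{\varepsilon^2}\right)$$
*iterations.*

For comparison, we restate the main theorem of Xie et al.

**Lemma 1** ([1, Theorem 1]). *Let the $F_i$ be $L$-smooth, and let the stochastic gradients have variance at most $V_1$ and second moment at most $V_2$. For $\eta\le1/L$,*
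$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{\eta LV_1}n+2\left[\frac{4(1-\delta_1)}{\delta_1^2}+1\right]\kappa^2\eta^2H^2L^2V_2.$$

**Remark 1.** Lemma 1 gives the complexity
$$O\left(\frac{L\Delta V_1}{n\varepsilon^4}+\frac{L\Delta\kappa P\sqrt{V_2}}{\varepsilon^3}+\frac{L\Delta}{\varepsilon^2}\right).$$
In the first term, Corollary 1 replaces $L$ by $\sqrt{M\varepsilon}$, which is at most $L$ and vanishes with $\varepsilon$. In the second, it replaces $L$ by $\tau+\sqrt{M\varepsilon}$ and the gradient bound $\sqrt{V_2}$ by $\sigma+\zeta$. Our term $L\Delta P/\varepsilon^2$ is below the second term once $\varepsilon\le\kappa\sqrt{V_2}$.

**Remark 2.** Both the Lipschitz Hessian and the averaging are needed. Without the former, the exponent $4$ is optimal [2]. Without the latter, constant-step SGD needs order $\varepsilon^{-4}$ iterations even on quadratics [16].

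The next theorem shows that $\mathcal E(\eta,T)$ is the true worst-case error.

**Theorem 2.** *Let $n$ be even, $\delta_1\le1/2$ and $\eta LP\le1$. Let*
$$0<\varepsilon\le c\min\{\mathcal E(\eta,T),\varepsilon_0,\zeta\}.$$
*There are compressors and a problem on $\mathbb R^3$, satisfying Assumptions 1–3 with the given parameters (including $\tau$), for which the following holds. With probability at least $1/2$, every $x$ in the convex hull of $\bar x_0,\dots,\bar x_T$ has $\|\nabla F(x)\|\ge\varepsilon/2$.*

**Remark 3.** In the setting of Theorem 2, a worst-case guarantee of small accuracy $\varepsilon$ forces $\mathcal E(\eta,T)=O(\varepsilon)$. Thus Corollary 1 cannot be improved by any constant step size $\eta\le1/(LP)$ or by any other averaging rule. Its last term reflects this cap on the step size. The lower bound concerns CSER, and other algorithms may have smaller lower-order terms.

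Finally, we treat randomized compressors and the noise assumption of [1].

**Theorem 3.** *Let the compressors be deterministic or randomized.*

*(a) Theorem 1 and Corollary 1 hold with $\tau$ replaced by $L$.*

*(b) Let Assumptions 1 and 2 hold, and replace Assumption 3 by $\mathbb E_t\|g_{i,t}\|^2\le V_2$. For $0<\varepsilon\le\varepsilon_0$, take*
$$\eta=\min\left\{\frac1{20L},\frac{n\varepsilon^{3/2}}{\sqrt MV_2},\frac{\varepsilon}{L\kappa P\sqrt{V_2}}\right\}.$$
*Then clipped CSER satisfies $\mathbb E\|\nabla F(x_{\rm out})\|\le C\varepsilon$ after*
$$T=\left\lceil\frac\Delta{\eta\varepsilon^2}\right\rceil=O\left(\frac{\sqrt M\Delta V_2}{n\varepsilon^{7/2}}+\frac{L\Delta\kappa P\sqrt{V_2}}{\varepsilon^3}+\frac{L\Delta}{\varepsilon^2}\right)$$
*iterations.*

## 5 Conclusion

We determined, up to numerical constants, the worst-case error of constant-step CSER under a Lipschitz Hessian, in the parameter range common to Theorems 1 and 2. Window averaging improves the rate from $(nT)^{-1/4}$ to $(nT)^{-2/7}$, and compression affects only lower-order terms. The momentum variant, step sizes above $1/(LP)$, and tight bounds for particular compressors such as GRBS remain open.

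# Appendix

## A Proofs

We write $\operatorname{av}X=\frac1T\sum_{t<T}\mathbb EX_t$ and $r=\eta R$. For $u\ge0$, let
$$\phi(u)=\min\{Mu^2,Lu\}.$$
This function is increasing, so $\phi(u+v)\le\phi(2u)+\phi(2v)$. Also, $\phi(\lambda u)\le\lambda\phi(u)$ for $\lambda\in[0,1]$.

### A.1 Local errors

As in [1], Lines 5 and 6 imply $\bar x_{t+1}=\bar x_t-\frac\eta n\sum_ig_{i,t}$. Hence
$$\bar x_{t+1}=\bar x_t-\eta(\nabla F(\bar x_t)+b_t+\xi_t),\tag{1}$$
where $b_t=\frac1n\sum_i\nabla F_i(x_{i,t})-\nabla F(\bar x_t)$ and $\xi_t=\frac1n\sum_i\xi_{i,t}$.

Let $G_t=\|\nabla F(\bar x_t)\|$. Let $D_t$, $\Gamma_t$ and $N_t$ be the root mean squares over $i$ of $\|e_{i,t}\|$, $\|g_{i,t}\|$ and $\|\xi_{i,t}\|$. The vectors $x_{i,t}-\bar x_t$ are the centered residuals. They sum to zero and have root mean square at most $D_t$. Therefore
$$\Gamma_t\le N_t+\zeta+G_t+LD_t,\qquad\|b_t\|\le LD_t,\qquad\|b_t\|\le\tau D_t+\phi(D_t).\tag{2}$$
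For the last inequality, write $F_i=(F_i-F)+F$. The first part contributes at most $\tau D_t$. The second contributes at most $LD_t$, and also at most $MD_t^2/2$ because its linear Taylor terms cancel.

**Lemma 2 (Local errors).** *Let Assumptions 1–3 hold and $\eta LP\le1/1536$.*

*(i) For deterministic or randomized compressors, $\operatorname{av}D^2\le C\big(r^2+\Delta/(L^2\eta T)\big)$.*

*(ii) For deterministic compressors, $D_t\le Z_t+G_t/(64L)$, where $Z_t\ge0$ and $\mathbb EZ_t^4\le(24r)^4$.*

*Proof.* Let $\theta_t=\sqrt{1-\delta_1}$ if $H$ divides $t$, and $\theta_t=1$ otherwise. For deterministic compressors,
$$D_{t+1}\le\theta_{t+1}(D_t+\eta\kappa\Gamma_t).$$
Put $a=1/(4P)$. Any $k$ consecutive iterations contain at least $k/H-1$ resets. So the product of their factors $\theta_t$ is at most $e^{1/2-k/(2P)}\le2(1-a)^k$. It follows that $D_t\le\hat D_t$, where
$$\hat D_0=0,\qquad\hat D_{t+1}=(1-a)\hat D_t+2\eta\kappa\Gamma_t.$$
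For either type of compressor, the same argument applies to $(\mathbb ED_t^2)^{1/2}$ and $(\mathbb E\Gamma_t^2)^{1/2}$. Young's convolution inequality then gives
$$\operatorname{av}D^2\le(8\eta\kappa P)^2\operatorname{av}\Gamma^2.\tag{3}$$
This inequality uses only Definition 1.

**Part (i).** Smoothness, (1) and $\eta L\le1$ give
$$\mathbb E_tF(\bar x_{t+1})\le F(\bar x_t)-\frac\eta2G_t^2+\frac\eta2\|b_t\|^2+\frac{\eta^2L\sigma^2}{2n}.$$
Thus $\operatorname{av}G^2\le2\Delta/(\eta T)+\sigma^2+L^2\operatorname{av}D^2$. With (2) and (3),
$$\operatorname{av}D^2\le256(\eta\kappa P)^2\left(2\sigma^2+\zeta^2+\frac{2\Delta}{\eta T}+2L^2\operatorname{av}D^2\right).$$
All second moments are finite by induction on $t$. The coefficient of $\operatorname{av}D^2$ on the right is at most $1/2$, which proves (i).

**Part (ii).** Let $\nu=24\eta\kappa P\le1/(64L)$ and $X_t=\hat D_t-\nu G_t$. We have $G_{t+1}\ge G_t-\eta L\Gamma_t$ and $\nu L\le\kappa$. Hence
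$$\begin{aligned}X_{t+1}&\le(1-a)\hat D_t-\nu G_t+3\eta\kappa(N_t+\zeta+G_t+L\hat D_t)\\&\le(1-a/2)X_t+3\eta\kappa(N_t+\zeta),\end{aligned}$$
where we used $3\eta\kappa L\le a/2$ and $3\eta\kappa=a\nu/2$. Since $X_0\le0$,
$$X_t\le Z_t:=3\eta\kappa\sum_{j<t}(1-a/2)^{t-1-j}(N_j+\zeta).$$
Jensen's inequality gives $\mathbb EN_j^4\le\sigma^4$. Minkowski's inequality then gives $(\mathbb EZ_t^4)^{1/4}\le24r$. ∎

### A.2 A shadow path

The next lemma is deterministic and is the main step. It finds a slowly moving path close to a perturbed gradient descent path, in the spirit of shadowing lemmas for dynamical systems. Apart from a start-up term, a small displacement $w$ acts like a gradient error of size $M\|w\|^2$, where smoothness alone would give $L\|w\|$.

**Lemma 3 (Shadow path).** *Let Assumption 1 hold, $\eta L\le1/20$ and $0<\varepsilon\le L^2/M$. Suppose that $w_0=0$ and that, for $t<T$,*
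$$x_{t+1}=x_t-\eta(\nabla F(x_t)+h_t)+w_{t+1}-w_t,\qquad\|h_t\|\le\beta_t+\phi\left(\frac{\|\nabla F(x_t)\|}{32L}\right).$$
*Put $\rho_t=\eta t+1/L$ and*
$$Q=\frac\Delta\eta+T\varepsilon^2+\sum_{t<T}\beta_t^2+\sum_{t=1}^T\left(\phi(\|w_t\|)^2+\frac{\|w_t\|^2}{\rho_t^2}\right).$$
*Then there are points $z_0,\dots,z_T$ with*
$$\sum_{t<T}\left(\|\nabla F(z_t)\|^2+\frac{\|z_{t+1}-z_t\|^2}{\eta^2}\right)+M\varepsilon\sum_{t\le T}\|x_t-z_t\|^2\le CQ.$$

*Proof.* **Step 1: construction.** The unknowns are vectors $q_0,\dots,q_{T-1}$ and $p_1,\dots,p_T$. Set $p_0=q_T=0$ and define
$$z_t=x_t-p_t,\qquad A_t=\nabla^2F(z_t),\qquad v_t=\frac{q_{t-1}-q_t}\eta,$$
$$m_t=M(\varepsilon+\|q_t\|),\qquad\Lambda_t=\min\{m_t,4L^2\},\qquad\pi_t=\sqrt{\Lambda_t}\|p_t\|,\qquad U=\sum_{t=0}^T(\|q_t\|^2+\pi_t^2).$$
Note that $\Lambda_t\ge M\varepsilon$. Consider the continuous map that sends the unknowns to
$$Y_t=q_t-\nabla F(z_t)-\frac{z_{t+1}-z_t}\eta\quad(0\le t<T),\qquad Y_t'=\Lambda_tp_t-v_t-A_tq_t\quad(1\le t\le T).$$

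Let $d_t=\nabla F(x_t)-\nabla F(z_t)-A_tp_t$. Substituting the recursion for $x_t$ and summing by parts, we get
$$\sum_{t<T}\langle q_t,Y_t\rangle+\sum_{t=1}^T\langle p_t,Y_t'\rangle=U+\sum_{t<T}\langle q_t,d_t+h_t\rangle-\sum_{t=1}^T\langle v_t,w_t\rangle.\tag{4}$$
We have $\|d_t\|\le\min\{M\|p_t\|^2/2,\,2L\|p_t\|\}$. Use the first bound when $\Lambda_t=m_t$ and the second otherwise. This gives $\|q_t\|\|d_t\|\le(\|q_t\|^2+\pi_t^2)/2$.

So (4) is at least $U/2$ minus a linear function of the unknowns, and it is positive on a large sphere. A continuous map $\Phi:\mathbb R^N\to\mathbb R^N$ with $\langle\Phi(u),u\rangle\ge0$ on a sphere around the origin has a zero, by Brouwer's theorem [17]. Fix such a zero. Then
$$z_{t+1}=z_t-\eta(\nabla F(z_t)-q_t),\qquad v_t+A_tq_t=\Lambda_tp_t,\tag{5}$$
$$\frac U2\le\sum_{t<T}\|q_t\|\|h_t\|+\sum_{t=1}^T\|v_t\|\|w_t\|.\tag{6}$$

**Step 2: first estimates.** Put $U'=U+\Delta/\eta$. By (5) and smoothness,
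$$F(z_{t+1})\le F(z_t)-\frac\eta2\|\nabla F(z_t)\|^2+\frac\eta2\|q_t\|^2.$$
Since $z_0=x_0$, this gives
$$\sum_{t<T}\|\nabla F(z_t)\|^2\le\frac{2\Delta}\eta+U,\qquad\sum_{t<T}\frac{\|z_{t+1}-z_t\|^2}{\eta^2}\le CU'.\tag{7}$$
It therefore suffices to prove $U'\le CQ$.

Also by (5), $\|v_t\|\le L\|q_t\|+2L\pi_t$. Together with $q_T=0$, this gives
$$\sum_{t=1}^T\|v_t\|^2\le CL^2U,\qquad\|q_0\|^2\le\eta\sum_{t=1}^T\|v_t\|(\|q_{t-1}\|+\|q_t\|)\le C\eta LU.\tag{8}$$

**Step 3: a weighted bound on $v_t$.** Define
$$\gamma_t=\min\{m_t^{-1/2},\rho_t\},\qquad u_t=\gamma_tq_t,\qquad y_t=\|A_tu_t\|.$$
Since $\gamma_t^2\Lambda_t\le1$, equation (5) implies
$$\|\gamma_tv_t+A_tu_t\|\le\gamma_t\Lambda_t\|p_t\|\le\pi_t,\qquad\gamma_t\|v_t\|\le y_t+\pi_t.\tag{9}$$
The difference quotient of $u_t$ is
$$\dot u_t:=\frac{u_{t-1}-u_t}\eta=\gamma_tv_t+\frac{\gamma_{t-1}-\gamma_t}\eta q_{t-1}.$$

To bound its last term, let $\gamma'=\min\{m_{t-1}^{-1/2},\rho_t\}$. Then $|\gamma_{t-1}-\gamma'|\le\eta$, and $\gamma'/\gamma_t$ lies between $1$ and $\sqrt{m_t/m_{t-1}}$. Moreover, $|m_t-m_{t-1}|\le M\eta\|v_t\|$ and $M\|q_{t-1}\|\le m_{t-1}$. Therefore
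$$\frac{|\gamma_{t-1}-\gamma_t|}\eta\|q_{t-1}\|\le\|q_{t-1}\|+\frac{\sqrt{m_{t-1}}}{\sqrt{m_{t-1}}+\sqrt{m_t}}\,\gamma_t\|v_t\|.$$

If $m_{t-1}\le4m_t$, the fraction is at most $2/3$. Otherwise $\|q_{t-1}\|\ge4\|q_t\|$, so $\eta\|v_t\|\ge3\|q_t\|$ and $\|A_tq_t\|\le\|v_t\|/3$. In that case (5) gives $\gamma_t\|v_t\|\le3\pi_t/2$. In both cases the last term is at most $\frac23\gamma_t\|v_t\|+\frac12\pi_t$. With (9), we obtain
$$\|\dot u_t+A_tu_t\|\le\tfrac23y_t+k_t,\qquad k_t:=3\pi_t+\|q_{t-1}\|.$$

Since $A_t$ is symmetric and $\eta\|A_t\|\le1/20$,
$$\begin{aligned}u_{t-1}^\top A_tu_{t-1}-u_t^\top A_tu_t&=2\eta\langle\dot u_t,A_tu_t\rangle+\eta^2\dot u_t^\top A_t\dot u_t\\&\le\eta\left[-\tfrac23y_t^2+2k_ty_t+\tfrac1{20}\left(\tfrac53y_t+k_t\right)^2\right]\\&\le\eta\left[-\tfrac15y_t^2+7k_t^2\right].\end{aligned}$$
The Lipschitz Hessian and $M\|u_{t-1}\|^2\le\|q_{t-1}\|$ give
$$u_{t-1}^\top(A_{t-1}-A_t)u_{t-1}\le\|q_{t-1}\|\|z_t-z_{t-1}\|.$$
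Add these two inequalities and sum over $t=1,\dots,T$. The left side telescopes to $u_0^\top A_0u_0$, which is at least $-\|q_0\|^2/L$. By (7) and (8),
$$\frac15\sum_{t=1}^Ty_t^2\le7\sum_{t=1}^Tk_t^2+\sum_{t=1}^T\|q_{t-1}\|\frac{\|z_t-z_{t-1}\|}\eta+\frac{\|q_0\|^2}{\eta L}\le CU'.$$
Finally, $(\Lambda_t+\rho_t^{-2})^{-1}\le\gamma_t^2+1/(4L^2)$. So (8) and (9) yield
$$\sum_{t=1}^T\frac{\|v_t\|^2}{\Lambda_t+\rho_t^{-2}}\le CU'.\tag{10}$$

**Step 4: conclusion.** We bound the two sums in (6). Considering the cases $M\|w_t\|\le L$ and $M\|w_t\|>L$, we find
$$\Lambda_t\|w_t\|^2\le(\varepsilon+\|q_t\|)\phi(\|w_t\|)+4\phi(\|w_t\|)^2.$$
By (10) and the Cauchy–Schwarz inequality,
$$\sum_{t=1}^T\|v_t\|\|w_t\|\le C\sqrt{U'}\left(Q+\sqrt{U'Q}\right)^{1/2}.$$

Next, $\|\nabla F(x_t)\|\le\|\nabla F(z_t)\|+L\|p_t\|$ implies
$$\phi\left(\frac{\|\nabla F(x_t)\|}{32L}\right)\le\frac{\|\nabla F(z_t)\|+\phi(\|p_t\|)}{16}.\tag{11}$$
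We have $\|q_t\|\phi(\|p_t\|)\le\|q_t\|^2+\pi_t^2$, by the same two cases as in Step 1. By (7), $\sum_{t<T}\|q_t\|\|\nabla F(z_t)\|\le U'$. Hence
$$\sum_{t<T}\|q_t\|\|h_t\|\le\sqrt{U'Q}+U'/8.$$

Suppose $U'\ge Q$, since otherwise we are done. Insert the two bounds in (6) and use $U\ge U'-Q$. This gives $\frac38U'\le C(U')^{3/4}Q^{1/4}$, so $U'\le CQ$. ∎

### A.3 Averaged SGD with a bias

**Lemma 4 (Window average).** *Let Assumption 1 hold, $\eta L\le1/20$ and $\sqrt{\Delta/(\eta T)}\le\varepsilon\le\varepsilon_0$. Let $\bar x_t$ follow a recursion of the form (1) from $x_0$, where the $\xi_t$ are martingale differences. Suppose that*
$$\mathbb E_t\|\xi_t\|^2\le s^2,\qquad\eta\sqrt Ms^2\le\varepsilon^{3/2},\qquad\mathbb E_t\|\xi_t\|^4\le3s^4+4s^6/\varepsilon^2.$$
*Suppose also that $\|b_t\|\le\beta_t+\phi(G_t/(32L))$, with $\beta_t\ge0$ and $\operatorname{av}\beta^2\le C_0\varepsilon^2$. Then $K\le T/2$ and $\mathbb E\|\nabla F(x_{\rm out})\|\le C(1+C_0)\varepsilon$.*

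*Proof.* From $\varepsilon\le\varepsilon_0$ we get $\eta\sqrt{M\varepsilon}\le\eta L\le1$ and $\varepsilon^{3/2}\le\sqrt M\Delta/4$. Therefore
$$1\le\eta K\sqrt{M\varepsilon}\le2,\qquad T\ge\frac\Delta{\eta\varepsilon^2}\ge2K,\qquad\frac{s^2}K\le\varepsilon^2.\tag{12}$$

The Cauchy–Schwarz inequality gives $\mathbb E_t\|\xi_t\|^3\le2s^3+2s^4/\varepsilon$. We have $M\eta^2s^4\le\varepsilon^3$ and
$$M\eta^2s^3=(\eta\sqrt Ms^2)^{3/2}(\eta\sqrt M)^{1/2}\le\varepsilon^2.$$
Hence $M\eta^2\mathbb E_t\|\xi_t\|^3\le4\varepsilon^2$.

**Step 1: filtering the noise.** Set $\xi_T=0$ and $w_0=0$. For $t\le T$, define
$$w_{t+1}=(1-\eta\lambda_t)w_t-\eta\xi_t,\qquad\lambda_t=\min\{M\|w_t\|,L\}.$$
Then $\|\lambda_tw_t\|=\phi(\|w_t\|)$. So Lemma 3 applies to each realization of $(\bar x_t)$, with $h_t=b_t-\lambda_tw_t$ and with $\beta_t+\phi(\|w_t\|)$ in place of $\beta_t$. We now bound $\mathbb EQ$.

Let $J_t=M\lambda_t\|w_t\|^3$, which is at least $\phi(\|w_t\|)^2$. The Hessian of $\|w\|^3$ has norm $6\|w\|$. Taylor's formula at $(1-\eta\lambda_t)w_t$ therefore gives
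$$M\mathbb E_t\|w_{t+1}\|^3\le M\|w_t\|^3+\eta\left(-J_t+3\sqrt M\varepsilon^{3/2}\|w_t\|+12\varepsilon^2\right).$$
If $\|w_t\|\le2\sqrt{\varepsilon/M}$, the middle term in the parentheses is at most $6\varepsilon^2$. Otherwise $\lambda_t\ge\sqrt{M\varepsilon}$, and that term is at most $3J_t/4$. Telescoping gives $\sum_{t\le T}\mathbb E\phi(\|w_t\|)^2\le CT\varepsilon^2$.

Next, $\mathbb E\|w_t\|^2\le\eta^2s^2t$. Splitting the sum at $t=K$ and using (12),
$$\sum_{t=1}^T\frac{\mathbb E\|w_t\|^2}{\rho_t^2}\le s^2\sum_{t=1}^T\min\left\{\eta L,\frac1t\right\}\le s^2\left(\eta LK+\frac TK\right)\le\frac{2L\varepsilon}{\eta M}+T\varepsilon^2\le\frac\Delta\eta+T\varepsilon^2.$$
Hence $\mathbb EQ\le C(1+C_0)T\varepsilon^2$.

**Step 2: the output.** Let $I=\{S,\dots,S+K-1\}$. Expand $\nabla F(\bar x_t)$ around $x_{\rm out}$, and sum (1) over $I$. The linear terms cancel, so
$$\|\nabla F(x_{\rm out})\|\le\frac{\|\bar x_{S+K}-\bar x_S\|}{\eta K}+\frac M{2K}\sum_{t\in I}\|\bar x_t-x_{\rm out}\|^2+\frac1K\sum_{t\in I}\|b_t\|+\Big\|\frac1K\sum_{t\in I}\xi_t\Big\|.\tag{13}$$
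Since $S$ is independent of the run, the last term has expectation at most $s/\sqrt K\le\varepsilon$.

For the other terms, fix a realization of the run and take its shadow path. For $0\le k\le K$,
$$\|\bar x_{S+k}-z_S\|^2\le2\|\bar x_{S+k}-z_{S+k}\|^2+2K\sum_{t\in I}\|z_{t+1}-z_t\|^2.$$
Each value of $S$ has probability at most $2/T$. So Lemma 3 and (12) give
$$\mathbb E_S\|\bar x_{S+k}-z_S\|^2\le\frac{CQ}{TM\varepsilon}.$$

After averaging over $S$, the first three terms of (13) are bounded as follows.

- The first is at most $C\sqrt{Q/T}$, by (12).
- The second is at most $CQ/(T\varepsilon)$, because replacing the mean $x_{\rm out}$ by $z_S$ can only increase it.
- The third is at most $C\sqrt{Q/T}+CQ/(T\varepsilon)$, by (11) and $\phi(u)\le Mu^2$.

Since $Q\ge T\varepsilon^2$, their sum is at most $CQ/(T\varepsilon)$. This inequality no longer involves the shadow path, so that path need not be chosen measurably. Taking expectations completes the proof. ∎

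### A.4 Upper bounds

For independent centered vectors $X_i$, expanding the fourth power gives
$$\mathbb E\Big\|\sum_iX_i\Big\|^4\le\sum_i\mathbb E\|X_i\|^4+3\sum_{i\ne j}\mathbb E\|X_i\|^2\,\mathbb E\|X_j\|^2.\tag{14}$$

**Proof of Theorem 1 and Corollary 1.** Take $s^2=\sigma^2/n$. By (14), $\mathbb E_t\|\xi_t\|^4\le3s^4$. Since $\mathcal E(\eta,T)\le\varepsilon$, the noise conditions of Lemma 4 hold.

By (2) and Lemma 2(ii),
$$\|b_t\|\le\beta_t+\phi(G_t/(32L)),\qquad\beta_t=\tau D_t+4MZ_t^2.$$
Lemma 2 and $\tau\le2L$ give
$$\operatorname{av}\beta^2\le C\left(\tau^2r^2+\frac\Delta{\eta T}+M^2r^4\right)\le C\varepsilon^2.$$
Lemma 4 now proves the theorem. The choices in Corollary 1 satisfy $\mathcal E(\eta,T)\le\varepsilon$, so the corollary follows. ∎

**Proof of Theorem 3.** For (a), argue as above with $\beta_t=LD_t$, using only Lemma 2(i).

For (b), let $\tilde g_{i,t}$ be the clipped gradient. Recursion (1) holds with
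$$b_t=\frac1n\sum_i\mathbb E_t\tilde g_{i,t}-\nabla F(\bar x_t),\qquad\xi_t=\frac1n\sum_i(\tilde g_{i,t}-\mathbb E_t\tilde g_{i,t}).$$
Clipping moves a vector $g$ by at most $\varepsilon\|g\|^2/V_2$. Hence $\|b_t\|\le\beta_t:=LD_t+\varepsilon$. By (3), applied to the clipped gradients,
$$L^2\operatorname{av}D^2\le(8\eta L\kappa P)^2V_2\le64\varepsilon^2.$$

Each centered clipped gradient has second moment at most $V_2$ and norm at most $2V_2/\varepsilon$. With $s^2=V_2/n$, inequality (14) gives $\mathbb E_t\|\xi_t\|^4\le3s^4+4s^6/\varepsilon^2$. So Lemma 4 applies. ∎

### A.5 Lower bound

**Proof of Theorem 2.** We take the numerical constant $c$ small enough for each of the finitely many inequalities below. Define $f:\mathbb R\to\mathbb R$, up to an additive constant, by
$$f'(y)=-\varepsilon+\psi(y),\qquad\psi(y)=\frac12\int_0^{\max\{y,0\}}\min\{Mu,L\}\,du.$$
Then $0\le f''\le L/2$, the function $f''$ is $(M/2)$-Lipschitz, and $\psi(y)\ge\phi(y)/4$ for $y\ge0$. The minimizer of $f$ is $2\sqrt{\varepsilon/M}$. Since $\varepsilon\le c\varepsilon_0$,
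$$\frac{\varepsilon^{3/2}}{\sqrt M}\le c^{3/2}\Delta,\qquad\varepsilon^2\le c^2L\Delta,\qquad f(-y)-\min f\le\varepsilon y+\frac\Delta2\quad(y\ge0).\tag{15}$$

Write $x=(x^{(1)},x^{(2)},x^{(3)})$ and $y_t=\bar x_t^{(1)}$. In each construction, $\|\nabla F\|\ge\varepsilon/2$ on the half-space $x^{(1)}\le0$. So it suffices to keep $y_t\le0$ for $t\le T$. The other two coordinates start at zero.

One of the four terms of $\mathcal E(\eta,T)$ is at least $\varepsilon/c$. We distinguish three cases.

**Case I: $\sqrt{\Delta/(\eta T)}\ge\varepsilon/c$.** Take $F_i(x)=f(x^{(1)})$, no noise, identity compressors and $y_0=-\eta\varepsilon T$. Then $y_t=-\eta\varepsilon(T-t)\le0$. The initial gap is at most $\Delta$ by (15).

**Case II: $\max\{\tau r,Mr^2\}\ge\varepsilon/c$.** Let $\chi_i=1$ for half of the workers and $\chi_i=-1$ for the others. Let $h'(y)$ be $\tau y/4$ clipped to $[-\zeta/2,\zeta/2]$. Take
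$$F_i(x)=f(x^{(1)})+\chi_i\left(h(x^{(1)})+\tfrac\zeta2x^{(2)}\right),\qquad\xi_{i,t}=(0,0,\pm\sigma),$$
with independent uniform signs. Then $F(x)=f(x^{(1)})$.

Start at $y_0=-\eta\varepsilon\lceil P\rceil$. By (15) and $\eta LP\le1$, the initial gap is at most $\Delta$. So Assumptions 1–3 hold, and each $\nabla F_i-\nabla F$ is $\tau$-Lipschitz.

Use the compressors
$$\mathcal C_1(v)=(1-\sqrt{1-\delta_1})v,\qquad\mathcal C_2(v)=v+\left(\kappa\operatorname{sgn}(v^{(2)})\|(v^{(2)},v^{(3)})\|,\,0,\,0\right).$$
They satisfy Definition 1. By induction, $e_{i,t}=(\chi_ia_t,0,0)$, where
$$a_0=0,\qquad a_{t+1}=\theta_{t+1}\left(a_t+\eta\kappa\sqrt{\zeta^2/4+\sigma^2}\right).$$

Let $t\ge\lceil P\rceil$. Each of the last $\lceil P\rceil$ increments has met at most $\lceil1/\delta_1\rceil\le2/\delta_1$ resets. It therefore retains a fraction at least $(1-\delta_1)^{1/\delta_1}\ge1/4$. Since $\sqrt{\zeta^2/4+\sigma^2}\ge(\sigma+\zeta)/3$, we get $a_t\ge r/12$.

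The mean model obeys
$$y_{t+1}=y_t+\eta\varepsilon-\frac\eta2\big[\psi(y_t+a_t)+\psi(y_t-a_t)+h'(y_t+a_t)-h'(y_t-a_t)\big].$$
The bracket is nonnegative. So $y_{t+1}\le y_t+\eta\varepsilon$ always, and $y_t\le0$ for $t\le\lceil P\rceil$.

If $Mr^2\ge\varepsilon/c$, then $L^2/M\ge\varepsilon/c$ gives $Lr\ge\varepsilon/c$, and so $\phi(r)\ge\varepsilon/c$. If $\tau r\ge\varepsilon/c$, then $Lr\ge\varepsilon/(2c)$. Recall also that $\zeta\ge\varepsilon/c$. In either case,
$$\eta\varepsilon\le r/24,\qquad\tfrac12\psi(r/24)+h'(r/24)\ge\varepsilon.$$

Now let $t\ge\lceil P\rceil$ and $y_t\le0$. If $y_t\le-r/24$, the first inequality gives $y_{t+1}\le0$. Otherwise $y_t+a_t\ge r/24$ and $y_t-a_t\le-r/24$, and the second inequality gives $y_{t+1}\le y_t$. Thus $y_t\le0$ for all $t$.

**Case III: $(\eta\sqrt M\sigma^2/n)^{2/3}\ge\varepsilon/c$.** We use the ratchet effect of state-dependent noise in a periodic potential [18]. Take identity compressors, so that every worker holds $\bar x_t$. Let $\ell=10\sqrt{\varepsilon/M}$ and $\varphi=(x^{(1)}+x^{(2)})/\ell$. Define
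$$F_i(x)=F(x)=f(x^{(1)})+\varepsilon\ell(8\sin\varphi-\sin2\varphi),\qquad y_0=-2\ell.$$

The Hessian of the periodic part has norm at most $24\varepsilon/\ell\le L/2$, and Lipschitz constant at most $32\sqrt2\varepsilon/\ell^2\le M/2$. The initial gap is at most $\Delta/2+20\varepsilon\ell\le\Delta$.

Put $\omega=(2-\cos\varphi)/3\in[1/3,1]$. On the half-space $x^{(1)}\le0$,
$$\partial_1F=\varepsilon+12\varepsilon\omega\cos\varphi,\qquad\partial_2F=2\varepsilon+12\varepsilon\omega\cos\varphi.$$
These differ by $\varepsilon$, so $\|\nabla F\|\ge\varepsilon/\sqrt2$ there.

Let $\varphi_t$ and $\omega_t$ be the values at $\bar x_t$. Take
$$\xi_{i,t}=\left(0,\ \pm\sqrt{2400\,n\varepsilon\ell\omega_t/\eta},\ 0\right),$$
with independent uniform signs. The hypothesis of this case gives $\|\xi_{i,t}\|\le\sigma$.

Let $\mu=\eta\varepsilon/\ell\le\sqrt c$, and suppose $y_t\le0$. Given the past, the increment $\varphi_{t+1}-\varphi_t$ has mean at most $21\mu$ in absolute value and variance $2400\mu\omega_t$. By (14), its third absolute moment is at most $C\mu^{3/2}$. Taylor's formula gives
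$$\mathbb E_t[\cos\varphi_t-\cos\varphi_{t+1}]\le21\mu+1200\mu\omega_t\cos\varphi_t+C\mu^{3/2}.$$
Also, $(y_{t+1}-y_t)/\ell=-\mu-12\mu\omega_t\cos\varphi_t$.

For $W_t=y_t/\ell-\frac1{100}\cos\varphi_t$, the oscillating terms cancel. Since the cosine is $1$-Lipschitz, we obtain
$$\mathbb E_t[W_{t+1}-W_t]\le-\mu/2,\qquad\operatorname{Var}_t(W_{t+1})\le\mu/4.$$

Let $\mathcal M_t$ be the martingale part of $W_t-W_0$, stopped at the first time that $y_t>0$. The Hájek–Rényi inequality for martingales [19] states that, for positive nondecreasing numbers $\alpha_t$,
$$\Pr(\exists t\ge1:|\mathcal M_t|\ge\alpha_t)\le\sum_{t\ge1}\frac{\mathbb E(\mathcal M_t-\mathcal M_{t-1})^2}{\alpha_t^2}.$$
For $\alpha_t=1+\mu t/2$, the right side is at most $1/2$.

Outside this event, $W_t\le W_0+1$ up to and including the stopping time. This gives $y_t\le y_0+1.02\ell<0$, so the stopping time never occurs. Hence $y_t\le0$ for all $t$ with probability at least $1/2$. ∎
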